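\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\md}{\mathbf{d}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ab}{$(\epsilon,\delta)$}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Differential Privacy of Product Sanitisations:\\ A Short Proof from the Definitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Holohan, Leith and Mason that an {\ab}-differentially private mechanism for one row, applied independently to every row of a database, is {\ab}-differentially private. The rows may lie in any metric space. The proof uses only the definitions and the continuity of probability along monotone sequences of events. It needs no decomposition of unions of rectangles, no induction on the number of rows, no monotone class theorem and no integration.
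\end{abstract}

\section{Introduction}

\subsection{Background}

One of the oldest ways to protect personal data is to randomise each record separately before anything is published, as in Warner's randomised response \cite{Warner}. Differential privacy \cite{DMNS} measures the protection obtained: changing one record should have little effect on the probability of any event concerning the output. The designer of such a scheme would like to check this for a single record and know that it then holds for databases of every size.

Holohan, Leith and Mason \cite[Theorem~5]{HLM} proved that this is legitimate for data in an arbitrary metric space, with no loss in either privacy parameter. This product theorem is the principal technical result of their paper, and it is our subject here. Their proof rewrites a finite union of rectangles as a disjoint union in two ways, runs an induction on the number of rows with two cases, and finishes with the monotone class theorem.

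The theorem belongs to a familiar circle of results. It is a form of parallel composition, introduced by McSherry \cite{McS} for $\delta=0$ and extended by Smith et al.\ \cite[Theorem~5]{Smith} using tensor products of trade-off functions. It also follows from invariance under randomised post-processing \cite[Proposition~2.1]{DR} and from basic composition. Sato and Minamide \cite[Section~4]{SM} prove both of these on general measurable spaces using Radon--Nikodym derivatives. The shortest derivation known to us is the folklore one behind post-processing: freeze the unchanged rows, apply the hypothesis, and average by Fubini's theorem.

All of these routes face the same difficulty. Independence gives the probabilities of boxes, whereas privacy concerns every set in the $\sigma$-algebra that the boxes generate. Already for $\epsilon=\delta=0$, the theorem says that two vectors of independent coordinates with a common marginal law have the same joint law, which is the uniqueness of product measure. A proof that quotes Fubini's theorem or a composition theorem takes this step from the quoted result.

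\subsection{Our Results}

\begin{itemize}
\item We prove the product theorem at full strength, including the passage from boxes to measurable sets, with one set-theoretic lemma of a few lines. Each box receives a share of $\delta$, and an event is called good if it exceeds its share in no box. The sets along which good events can be spliced form a $\sigma$-algebra, and this forces every event to be good.
\item We show that the same lemma gives the known sharp additive term for databases that differ in several rows.
\end{itemize}

The simplification is in the complete argument, with the extension step counted. If Fubini's theorem is granted at no cost, the folklore derivation takes fewer lines than ours. We reproduce it after our proof so that the two can be compared.

Several ingredients are borrowed. The factorisation on boxes is the computation used in \cite{HLM}. The share of a box is built from the upper variation of a signed measure, of which we need only the definition. Closure under splicing is known as decomposability in set-valued analysis \cite{HU}, and Lemma~\ref{lem:switch} is a good-sets argument in the tradition of the monotone class theorem and Carath\'eodory's criterion \cite{Bill}. G\"ul and \"Onal \cite{GO} have previously treated product measures without integrals. Our contribution is the proof assembled from these ingredients, which we have not seen elsewhere.

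\subsection{Structure of paper}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:prod} contains the proof, the comparison with earlier proofs and two examples. Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

For subsets of a set $Y$, write $E_k\to E$ if every point of $E$ lies in all but finitely many $E_k$ and every other point lies in only finitely many. A family of sets is \emph{closed under limits} if it contains $E$ whenever it contains a sequence $E_k\to E$. The following standard fact is all that we need about measures.

\begin{proposition}\label{pro:cont}
Let $\mu$ be a finite measure. If the sets $E_k$ are measurable and $E_k\to E$, then $E$ is measurable and $\mu(E_k)\to\mu(E)$.
\end{proposition}

\begin{proof}
We have $\bigcap_{l\ge k}E_l\subseteq E_k\subseteq\bigcup_{l\ge k}E_l$. The left side increases to $E$ and the right side decreases to $E$, so the measures of both tend to $\mu(E)$.
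\end{proof}

\subsection{Database Model}

We follow the notation of \cite{HLM}. Let $U$ be a metric space with Borel $\sigma$-algebra $\A_U$, and let $D\subseteq U$. A database is a vector $\md=(d_1,\dots,d_n)\in D^n$. We write $\md\sim\md'$ when $\md$ and $\md'$ differ in exactly one row.

A \emph{box} is a set $R=B_1\times\dots\times B_n$ with sides $B_i\in\A_U$. A \emph{slab} is a set $\{x\in U^n : x_i\in T\}$ with $1\le i\le n$ and $T\in\A_U$. Slabs are boxes and boxes are finite intersections of slabs, so both families generate the product $\sigma$-algebra $\A_{U^n}$.

\subsection{Differential Privacy}

Fix $\epsilon\ge0$ and $0\le\delta\le1$.

\begin{definition}
A family $\{X_\md : \md\in D^n\}$ of $U^n$-valued random variables is \emph{{\ab}-differentially private} if
\begin{equation}\label{eq:DP}
\Prob(X_\md\in A)\le e^\epsilon\,\Prob(X_{\md'}\in A)+\delta
\qquad\text{for all }\md\sim\md',\ A\in\A_{U^n}.
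\end{equation}
\end{definition}

Taking $A$ to be a preimage under a measurable query $Q$ gives the same guarantee for the responses $Q(X_\md)$.

\begin{definition}
Let $\{X_d : d\in D\}$ be $U$-valued random variables. The family $\{X_\md\}$ is a \emph{product sanitisation} built from them if the coordinates of each $X_\md$ are independent and the $i$th is distributed as $X_{d_i}$. That is, for every box,
\begin{equation}\label{eq:indep}
\Prob(X_\md\in B_1\times\dots\times B_n)=\prod_{i=1}^n\Prob(X_{d_i}\in B_i).
\end{equation}
\end{definition}

\section{Product Sanitisations}\label{sec:prod}

We start with the lemma. Let $\G$ be a family of subsets of a set $Y$. Call $S\subseteq Y$ a \emph{switch} for $\G$ if
\[
(E\cap S)\cup(F\setminus S)\in\G\qquad\text{for all }E,F\in\G.
\]
This spliced set agrees with $E$ on $S$ and with $F$ elsewhere.

\begin{lemma}\label{lem:switch}
If $\G$ is closed under limits, then its switches form a $\sigma$-algebra.
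\end{lemma}

\begin{proof}
The empty set is a switch, and exchanging $E$ and $F$ shows that the complement of a switch is a switch. Let $S$ be the union of switches $S_1,S_2,\dots$ and let $E,F\in\G$. Put $F_0=F$ and $F_k=(E\cap S_k)\cup(F_{k-1}\setminus S_k)$. Each $F_k$ lies in $\G$, and it agrees with $E$ on $S_1\cup\dots\cup S_k$ and with $F$ elsewhere. Hence $F_k\to(E\cap S)\cup(F\setminus S)$, and so $S$ is a switch.
\end{proof}

We can now prove the product theorem.

\begin{theorem}[Holohan, Leith and Mason]\label{th:main}
Suppose that
\begin{equation}\label{eq:row}
\Prob(X_d\in B)\le e^\epsilon\,\Prob(X_{d'}\in B)+\delta
\qquad\text{for all }d,d'\in D,\ B\in\A_U.
\end{equation}
Then every product sanitisation built from $\{X_d\}$ is {\ab}-differentially private.
\end{theorem}

\begin{proof}
Let $\md\sim\md'$ differ in row $j$. We must show that
\[
\tau(A):=\Prob(X_\md\in A)-e^\epsilon\,\Prob(X_{\md'}\in A)
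\]
is at most $\delta$ for all $A\in\A_{U^n}$. For $B\in\A_U$ put $w_i(B)=\Prob(X_{d_i}\in B)$ when $i\ne j$, and
\[
w_j(B)=\sup\bigl\{\Prob(X_{d_j}\in C)-e^\epsilon\,\Prob(X_{d'_j}\in C) : C\in\A_U,\ C\subseteq B\bigr\}.
\]
Each $w_i$ is nonnegative, vanishes on $\emptyset$, and satisfies
\begin{equation}\label{eq:split}
w_i(B\cap T)+w_i(B\setminus T)\le w_i(B)\qquad(T\in\A_U).
\end{equation}
For $i\ne j$ this is additivity. For $i=j$ it holds because a subset of $B\cap T$ and a subset of $B\setminus T$ are disjoint and their union is a subset of $B$.

Give the box $R=B_1\times\dots\times B_n$ the share $w(R)=\prod_i w_i(B_i)$, and let
\[
\G=\{E\in\A_{U^n} : \tau(E\cap R)\le w(R)\text{ for every box }R\}.
\]
By Proposition~\ref{pro:cont}, applied to the laws of $X_\md$ and $X_{\md'}$, the family $\G$ is closed under limits. It contains $\emptyset$ because $w\ge0$. It contains $U^n$ because, by \eqref{eq:indep},
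\[
\tau(R)=\bigl(\Prob(X_{d_j}\in B_j)-e^\epsilon\,\Prob(X_{d'_j}\in B_j)\bigr)\prod_{i\ne j}w_i(B_i)\le w(R).
\]

Every slab $S$ is a switch for $\G$. Indeed, $R\cap S$ and $R\setminus S$ are the boxes obtained by splitting one side of $R$, so for $E,F\in\G$ inequality \eqref{eq:split} gives
\[
\tau\bigl(E\cap(R\cap S)\bigr)+\tau\bigl(F\cap(R\setminus S)\bigr)
\le w(R\cap S)+w(R\setminus S)\le w(R),
\]
and the left side is $\tau(G\cap R)$ for $G=(E\cap S)\cup(F\setminus S)$.

By Lemma~\ref{lem:switch}, every $A\in\A_{U^n}$ is therefore a switch. Splicing $E=U^n$ and $F=\emptyset$ along $A$ shows that $A\in\G$. Taking $R=U^n$ and using \eqref{eq:row}, we obtain $\tau(A)\le w(U^n)=w_j(U)\le\delta$.
\end{proof}

The converse \cite[Lemma~3]{HLM} is the case of \eqref{eq:DP} in which $A=B\times U^{n-1}$ and the databases differ in the first row. Thus \eqref{eq:row} is also necessary.

\medskip
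\noindent\textbf{Remark:} Here is the folklore argument for comparison. Let $\lambda$ be the joint law of the unchanged rows, and let $A_y\subseteq U$ be the section of $A$ at the value $y$ of those rows. Then
\[
\tau(A)=\int\bigl(\Prob(X_{d_j}\in A_y)-e^\epsilon\,\Prob(X_{d'_j}\in A_y)\bigr)\,\lambda(dy)\le\delta.
\]
The work lies in the equality. One needs to know that the sections are measurable, that their probabilities depend measurably on $y$, and that the integrals recover the two joint laws. The textbook proof \cite[Section~18]{Bill} uses the $\pi$--$\lambda$ theorem and monotone convergence for the Lebesgue integral. The table lists what each route uses beyond the definitions and Proposition~\ref{pro:cont}.

\begin{center}
\begin{tabular}{lp{0.62\textwidth}}
\hline
Proof & Supporting results\\
\hline
Original \cite{HLM} & Two decomposition lemmas; the monotone class theorem for elementary sets\\
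By sections & Fubini's theorem, resting on the integral, monotone convergence and the $\pi$--$\lambda$ theorem\\
By densities \cite{SM} & The Radon--Nikodym theorem; integration of kernels; uniqueness of product measure\\
Above & Lemma~\ref{lem:switch}\\
\hline
\end{tabular}
\end{center}

The rest of this section is not needed for Theorem~\ref{th:main}. We first show that the method also handles several changed rows at once. The bound is a case of the composition theorem of Kairouz, Oh and Viswanath \cite[Theorem~3.3]{KOV}. It expresses the classical fact that the minimum of two measures is supermultiplicative; see \cite{NBHWX} for this viewpoint and a quantum extension.

\begin{theorem}\label{th:group}
Assume \eqref{eq:row}, and let $\md,\md'$ differ in $h\ge1$ rows. Then the product sanitisation satisfies, for all $A\in\A_{U^n}$,
\[
\Prob(X_\md\in A)\le e^{h\epsilon}\,\Prob(X_{\md'}\in A)+1-(1-\delta)^h.
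\]
\end{theorem}

\begin{proof}
Let $\mu$ be the law of $X_\md$ and let $\nu$ be $e^{h\epsilon}$ times the law of $X_{\md'}$. Let $\mu_i$ be the law of $X_{d_i}$. Let $\nu_i$ be $e^\epsilon$ times the law of $X_{d'_i}$ if $d_i\ne d'_i$, and let $\nu_i=\mu_i$ otherwise. On boxes, $\mu(R)=\prod_i\mu_i(B_i)$ and $\nu(R)=\prod_i\nu_i(B_i)$. Define
\[
m_i(B)=\inf_{C\in\A_U}\bigl\{\mu_i(B\setminus C)+\nu_i(B\cap C)\bigr\},
\qquad m(R)=\prod_i m_i(B_i).
\]
The choices $C=\emptyset$ and $C=U$ give $0\le m_i\le\min(\mu_i,\nu_i)$. Splicing two choices of $C$ along $T$ gives $m_i(B)\le m_i(B\cap T)+m_i(B\setminus T)$. By \eqref{eq:row}, $m_i(U)\ge1-\delta$ in the changed rows, while $m_i(U)=1$ in the others.

Put $c(E,R)=\mu(R\setminus E)+\nu(R\cap E)$, and let $\G$ consist of the $E\in\A_{U^n}$ with $c(E,R)\ge m(R)$ for every box $R$. This family is closed under limits and contains $\emptyset$ and $U^n$. For a slab $S$ and $E,F\in\G$,
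\begin{align*}
c\bigl((E\cap S)\cup(F\setminus S),R\bigr)&=c(E,R\cap S)+c(F,R\setminus S)\\
&\ge m(R\cap S)+m(R\setminus S)\ge m(R),
\end{align*}
so $S$ is a switch. As before, Lemma~\ref{lem:switch} shows that $\G=\A_{U^n}$. Taking $R=U^n$ gives $1-\mu(A)+\nu(A)\ge(1-\delta)^h$.
\end{proof}

\subsection{Examples}

\begin{example}
The bound $\tau\le\delta$ on boxes does not by itself extend to all events, which is why the proof keeps track of the shares $w(R)$. Take $\epsilon=0$, and consider the uniform laws on $\{(0,0),(1,1)\}$ and on $\{(0,1),(1,0)\}$. Their difference $\tau$ is at most $1/2$ on every box in $\{0,1\}^2$, but it equals $1$ on the diagonal. These laws are not products. In Theorem~\ref{th:main}, independence supplies shares whose sum cannot grow when a box is cut in two.
\end{example}

\begin{example}
A standard mechanism shows that both theorems can hold with equality. Suppose there is a point $*\in U\setminus D$. Let $X_d=d$ with probability $\delta$ and $X_d=*$ otherwise, so that \eqref{eq:row} holds for every $\epsilon\ge0$. If $\md,\md'$ differ in $h\ge1$ rows, let $A$ be the set of $x$ with $x_i=d_i$ in at least one of those rows. Then $\Prob(X_\md\in A)=1-(1-\delta)^h$ and $\Prob(X_{\md'}\in A)=0$.
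\end{example}

\section{Concluding Remarks}\label{sec:conc}

We have derived the product theorem of \cite{HLM} from two observations: cutting a box does not increase the total share of $\delta$, and the switches of a family closed under limits form a $\sigma$-algebra. The metric was never used, so no compactness, separability or completeness is required, and $(U,\A_U)$ may be any measurable space. The proof of Theorem~\ref{th:main} invokes privacy only in its last line, and only for the changed row. It therefore applies equally when the rows have different output spaces and different mechanisms.

\end{document}
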